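# Stabilization and tracking of nonholonomic systems with a measured disturbance in place of the clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the clock in time-varying stabilization can be replaced by a measured disturbance of unknown waveform. Every smooth bracket-generating driftless system with a nowhere vanishing input field admits one $C^\infty$ law $u=k(x,w)$ that gives uniform global asymptotic stability for all bounded, uniformly continuous, persistently varying vector signals $w(t)$. For underactuated systems with independent inputs, persistent variation is also necessary. A continuous law brings small states to the origin in finite time as soon as a Lipschitz signal moves. For plants with drift and with disturbance-dependent input fields satisfying the same conditions, we obtain local tracking with any prescribed tolerance, under known bounds, provided the reference or the disturbance varies persistently.

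## 1. Introduction and problem formulation

We study the systems
$$\dot x=f(x,w(t))+G(x,w(t))u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ w\in\mathbb R^p,\tag{1}$$
and in particular the driftless systems
$$\dot x=G(x)u=\sum_{i=1}^m u_ig_i(x).\tag{2}$$
The controller measures the present value of $w$, but cannot influence or predict it.

Vrabel (2017) considers stabilization and tracking by feedback of the state and the disturbance. For $m=n$ he constructs a law by inverting the dynamics. For $m<n$ his criterion is conditional on the behaviour of an auxiliary error equation. His two underactuated examples suggest a general question. In the first, a suitable disturbance produces asymptotic stability, while $w\equiv0$ gives only Lyapunov stability. In the second, the obstruction of Brockett (1983) is overcome by known sinusoidal laws. *Can an arbitrary varying disturbance do the work of the sinusoids?*

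The general constructions of time-varying feedback use symmetries or resonances of signals chosen by the designer. A disturbance has no such structure: it may stop, reverse, or move by arbitrarily small amounts in unknown directions. We prove that the answer is nevertheless positive under (A1) and (A2) below. Theorem 1 gives a single smooth law for (2) and identifies the signals for which it works. Theorem 2 gives finite-time convergence for Lipschitz signals. Theorem 3 gives tracking with a prescribed tolerance for (1) when bounds on the signals are known. None of the laws uses time, memory or derivatives of $w$.

### Notation and assumptions

- Smooth means $C^\infty$. The matrix $G$, with columns $g_i$, is always smooth.
- $\mathcal L(x)$ is the span at $x$ of the $g_i$ and their iterated Lie brackets.
- $\operatorname{osc}_Iw=\sup_{t,t'\in I}|w(t)-w(t')|$.
- A signal on $[0,\infty)$ is *regular* if it is bounded and uniformly continuous.
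- It is *$(T,\mu)$-persistent* if $\operatorname{osc}_{[t,t+T]}w\ge\mu$ for all $t\ge0$, and *persistent* if this holds for some $T,\mu>0$.
- *Uniform asymptotic stability* means $|x(t)|\le\beta(|x(t_0)|,t-t_0)$ for all $t\ge t_0\ge0$ and all small $x(t_0)$, with $\beta$ of class $\mathcal{KL}$. We write UGAS if this holds for all $x(t_0)$.
- Solutions are absolutely continuous. Where they are not unique, our assertions concern all of them.

The assumptions are:

**(A1)** $\mathcal L(x)=\mathbb R^n$;

**(A2)** $g_1(x)\ne0$.

Assumption (A2) holds in particular when $G$ has rank $m$.

## 2. Analysis of the driftless case

**Theorem 1 (One smooth law for all persistent signals).** *Assume (A1) and (A2) for $x\neq0$, and let $p\ge1$, $\varepsilon>0$. There are a smooth map $k:\mathbb R^n\times\mathbb R^p\to\mathbb R^m$, with $k(0,w)=0$ and $|k|\le\varepsilon$, and a function $W$, smooth for $x\ne0$, with $|x|\le W(x)\le(1+\varepsilon)|x|$, such that (2) with $u=k(x,w(t))$ has the following properties.*

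*(i) For every continuous $w$, every nonzero solution and all $t_1<t_2$, we have $W(x(t_2))\le W(x(t_1))$. The inequality is strict unless $w$ is constant on $[t_1,t_2]$.*

*(ii) The origin is UGAS for every regular persistent $w$.*

*Furthermore:*

*(iii) Suppose $\operatorname{rank}G(0)=m<n$. If $w$ is regular and not persistent, then no continuous law $k'(x,w)$ of class $C^1$ in $x$ gives uniform asymptotic stability, even locally.*

*(iv) For $p=1$ there is a smooth law $u=a_0(x)+w\,b_0(x)$, vanishing at $x=0$, which satisfies (i) and (ii). It also gives UGAS for every bounded measurable $w$ such that $t\mapsto\int_t^{t+\tau}w$ is persistent for some $\tau>0$.*

Two consequences deserve mention.

a) Under the rank condition in (iii), knowing a regular signal in advance does not help. If some law $k'$ designed for that signal achieves local uniform asymptotic stability, then the fixed law $k$ achieves UGAS.

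b) By (iv), the law $a_0(x)+b_0(x)\sin\lambda t$ works for every $\lambda\ne0$, however many brackets (A1) requires. Likewise, every alternation between the two static laws $a_0$ and $a_0+b_0$ stabilizes the system, provided the dwell times are bounded and bounded away from zero.

Coron (1992) proved that (A1) alone gives a smooth time-periodic stabilizer. His proof uses a time-reversal symmetry of the controls. Under the additional assumption (A2), Theorem 1 removes the need to choose the time dependence at all.

The closest earlier designs are those of Pomet (1992), for systems in which the brackets $\operatorname{ad}^j_{g_1}g_i$ span the state space, and of Samson (1995), for chained systems. Loría, Panteley, Popović and Teel (2005) obtain UGAS for chained systems from a persistency of excitation condition instead of periodicity. From these works we take the idea of exciting one field and damping the others, the damping going back to Jurdjevic and Quinn (1978). Lemma 1 below is a version of a genericity theorem of Coron (1994), and we prove it in the form we need. The new steps are the global flattening in Lemma 2, the use of arc-free level sets for vector signals, and the rescaling arguments of Sections 3 and 4.

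With a clock available, finite-time stabilization is due to Coron (1995). Grushkovskaya, Hraničková and Zuyev (2026) give explicit oscillating controls with practical hyperexponential convergence. Practical stabilization in the presence of drift was obtained by Morin and Samson (2003), using controller states, and by Grushkovskaya and Zuyev (2019), using fast periodic controls.

### 2.1. Proof of Theorem 1

We work in a setting that serves all three theorems. Let $M$ be a Riemannian manifold with smooth vector fields $g_1,\dots,g_m$ and a smooth closed one-form $\alpha$ such that
$$g_1(q)\ne0\quad\text{and}\quad\alpha|_{\mathcal L(q)}\ne0\qquad\text{for all }q\in M.\tag{3}$$
For a vector field $U$ put $H_U(\lambda)=\lambda(U)$, $\lambda\in T^*M$. Let $\hat g_j$ be the Hamiltonian lift of $g_j$ to $T^*M$. It projects to $g_j$ and satisfies $\hat g_jH_U=H_{[g_j,U]}$. For $c:M\to\mathbb R^m$ put
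$$Z=\sum c_jg_j,\qquad\hat Z=\sum c_j\hat g_j.$$
Functions on $M$ are also regarded as functions on $T^*M$.

**Lemma 1.** *There is a smooth $c$ such that $Z$ has no zeros and:*

*(a) along each orbit of $Z$, the function $h=\alpha(Z)$ vanishes at no more than countably many times;*

*(b) if an integral curve $\lambda(s)$ of $\hat Z$ annihilates $g_1,\dots,g_m$ on a nondegenerate interval, then it annihilates $\mathcal L$ there.*

*Proof.* Let $\mathcal H$ be the smallest set of functions that contains all $\alpha(g_i)$ and $H_{g_i}$ and is closed under the derivations $\hat g_j$. Let $\mathcal F$ be the countable set of maps $T^*M\to\mathbb R^m$ consisting of $(\alpha(g_j))_j$ and of $(\hat g_jH)_j$ for $H\in\mathcal H$. Put $l=\dim T^*M$. We first choose $c$ so that, for all $F\in\mathcal F$ and $\lambda\in T^*M$,
$$\hat Z^k(c\cdot F)(\lambda)=0\ \text{ for }k=0,\dots,l\quad\Longrightarrow\quad F(\lambda)=0.\tag{4}$$

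Embed $M$ in a Euclidean space. Let $P_\theta$ be the $\mathbb R^m$-valued polynomial of degree at most $l$ with coefficient vector $\theta$, $|\theta|<1$. Put $c=(1,0,\dots,0)+\epsilon P_\theta$, where the smooth function $\epsilon>0$ is so small that $Z$ has no zeros for any such $\theta$. At each point, the $l$-jet of $c$ is an affine submersive function of $\theta$.

In local coordinates, induction on $k$ gives
$$\hat Z^k(c\cdot F)=\sum_jF_j\;\mathrm d^kc_j[Z,\dots,Z]+\text{terms containing only derivatives of }c\text{ of order}<k.$$
By this triangular structure, the $l+1$ functions in (4) have independent differentials in $\theta$ wherever $F\ne0$. The pairs $(\lambda,\theta)$ violating (4) for a given $F$ therefore form a manifold of dimension $\dim\theta-1$. Its projection to the $\theta$-space has measure zero, so almost every $\theta$ gives (4).

A smooth function of time that vanishes on a set $P$ without isolated points vanishes there with all its derivatives. Hence, along an integral curve of $\hat Z$, if $c\cdot F$ vanishes on $P$, so does $F$. In particular, if $H\in\mathcal H$ vanishes on $P$, then so does $\hat ZH=\sum c_j\hat g_jH$, and so does every $\hat g_jH$. Induction starting from the $H_{g_i}$ proves (b).

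If (a) fails, the zeros of $h$ along some orbit contain a nonempty perfect set $P$. Lift the orbit to the zero section. By the same induction, all the functions $g_{i_1}\cdots g_{i_k}(\alpha(g_i))$, $k\ge0$, vanish on $P$. Since $\alpha$ is locally exact, it then annihilates every iterated bracket there. This contradicts (3). ∎

The next lemma widens the zero set of $h$ into a region where motion along $Z$ has no effect on the Lyapunov function.

**Lemma 2.** *For every continuous $\eta:M\to(0,\infty)$ there is a smooth function $R$ with $|R|+|\mathrm dR|<\eta$ such that $h+ZR=0$ near $S=\{h=0\}$ and $h\,(h+ZR)\ge0$ on $M$.*

*Proof.* Near a point of $S$ take coordinates $(s,y)$ with $Z=\partial_s$. By Lemma 1(a), the point is interior to an arbitrarily small compact box $B=[s_-,s_+]\times B'$ with $h\ne0$ on the two faces $s=s_\pm$. Choose a product cutoff $\beta=\beta'(s)\beta''(y)$ with values in $[0,1]$, supported in the interior of $B$ and equal to $1$ near the point. Let $\beta'$ vary only so close to $s_\pm$ that $\operatorname{supp}(Z\beta)$ misses $S$.

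Take a locally finite sequence of such boxes $B_j$ and cutoffs $\beta_j$ such that the interiors of the sets $\{\beta_j=1\}$ cover $S$. Put $\zeta_j=\beta_j\prod_{i<j}(1-\beta_i)$, $j\geq1$. Then $\sum\zeta_j\le1$, with equality near $S$. The set $A=\bigcup_j\operatorname{supp}(Z\zeta_j)$ is closed and misses $S$.

Fix a smooth $\varrho:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$. On $B_j$ define
$$R_j(s,y)=-\int_{s_-}^s h(s',y)\,\varrho\big(h(s',y)/\delta_j\big)\,\mathrm ds'.$$
We claim that $R_j\to0$ in $C^1(B_j)$ as $\delta_j\to0$. Both $R_j$ and $\partial_sR_j$ are $O(\delta_j)$, and
$$|\partial_yR_j|\le\mathrm{const}\cdot\operatorname{meas}\{s\in[s_-,s_+]:|h(s,y)|\le\delta_j\}.$$
These measures are upper semicontinuous in $y$ and decrease to zero by Lemma 1(a). Dini's theorem makes the convergence uniform, which proves the claim.

We can therefore choose each $\delta_j>0$ so that
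$$\delta_j<|h|\ \text{ on }A\cap B_j,\qquad|R_j\,Z\zeta_j|\le2^{-j}|h|,\qquad|\zeta_jR_j|+|\mathrm d(\zeta_jR_j)|<2^{-j}\eta.$$
For $R=\sum\zeta_jR_j$ we have
$$h+ZR=h\Big(1-\sum_j\zeta_j\,\varrho(h/\delta_j)\Big)+\sum_jR_j\,Z\zeta_j.$$
Outside $A$ the last sum vanishes, and the first term is a nonnegative multiple of $h$ that is zero near $S$. On $A$ the first term equals $h$ and the last sum has modulus at most $|h|$. ∎

The norm of $\alpha|_{\mathcal L(q)}$ is positive and lower semicontinuous in $q$. We may thus take $\eta$ below any prescribed positive constant, and so small that
$$\omega=\alpha+\mathrm dR$$
does not annihilate $\mathcal L$ anywhere. Choose a smooth $\chi$ equal to $1$ on $S$ and supported where $\omega(Z)=h+ZR$ vanishes. Then
$$h\,\omega(Z)\ge0,\qquad\chi\,\omega(Z)=0,\qquad(h,\chi)\ne(0,0)\quad\text{on }M.\tag{5}$$
Let $\Sigma=\{\omega(g_1)=\dots=\omega(g_m)=0\}$.

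**Lemma 3.** *If a curve $q(t)$ lies in $\Sigma$ and satisfies $\dot q=\varphi(t)Z(q)$ with bounded measurable $\varphi$, then $q$ is constant and $\varphi=0$ almost everywhere.*

*Proof.* Otherwise $\Sigma$ contains a nondegenerate arc of an orbit of $Z$. On this arc $\omega(Z)=0$. By Lemma 2, every point has a neighbourhood in which $\omega(Z)$ does not change sign. Hence the differential of $\omega(Z)$ also vanishes on the arc. As $\omega$ is closed, on the arc we have, for every vector field $U$,
$$Z(\omega(U))=U(\omega(Z))+\omega([Z,U])=\sum_jc_j\,\omega([g_j,U]).$$
So the restriction of $\omega$ to the arc is an integral curve of $\hat Z$. By Lemma 1(b) it annihilates $\mathcal L$, a contradiction. ∎

Define
$$a=-\big(\omega(g_i)\big)_{i=1}^m-hc,\qquad b=\chi c,\qquad X=\sum a_ig_i,\qquad Y=\sum b_ig_i.$$
By (5), for every real $\sigma$,
$$\omega(X+\sigma Y)=-D,\qquad D:=\sum_i\omega(g_i)^2+h\,\omega(Z)\ge0.\tag{6}$$
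The zeros of $D$ lie in $\Sigma$, where $X+\sigma Y=(\sigma\chi-h)Z$. At a given point, the equation $\sigma\chi=h$ has at most one solution $\sigma$. Lemma 3 therefore yields the following property.

**(R)** *If $\dot q=\gamma(t)(X+\sigma(t)Y)(q)$ on an interval, with $\gamma>0$ and $\sigma$ bounded and measurable, and if $D(q(t))\equiv0$, then $\sigma$ is almost everywhere constant.*

For $p>1$ we need a scalar function of $w$ that detects every motion of $w$, so its level sets must contain no arcs. We use a theorem of Krasinkiewicz (1996) and Levin (1996): *for every compact metric space $Q$, the maps whose fibres contain only indecomposable continua are dense in $C(Q,[0,1])$.* An arc is decomposable, so these fibres contain no arcs.

**Lemma 4.** *There is a continuous $\Psi:\mathbb R\times\mathbb R^p\to[0,1]$ such that:*

- *$\Psi(s+1,w)=\Psi(s,2w)$;*
- *$\Psi(s,\cdot)$ is $\mathbb Z^p$-periodic for $s\in[0,1]$;*
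- *for every $s$, the function $\Psi(s,\cdot)$ is nonconstant along every nonconstant continuous path.*

*Proof.* Let $\Theta$ be a map as above on the closed unit polydisc of $\mathbb C^p$. For $s\in[0,1]$ put
$$J_s(w)=\big((1-s)e^{2\pi iw_j}+se^{4\pi iw_j}\big)_{j=1}^p,\qquad\Psi(s,w)=\Theta(J_s(w)).$$
Since $J_1(w)=J_0(2w)$, the first property extends $\Psi$ continuously to all $s$. The $j$th component of $J_s$ is a nonconstant analytic function of $w_j$, so $J_s$ sends nonconstant paths to nonconstant paths. The image of a nonconstant path contains an arc, and hence lies in no fibre of $\Theta$. ∎

*Construction of the law.* Take $M=\mathbb R^n\setminus\{0\}$, $\alpha=\mathrm d\log|x|$ and $|R|<\frac12\log(1+\varepsilon)$. Put $W=\sqrt{1+\varepsilon}\,|x|e^R$ and $W(0)=0$. Then $\omega=\mathrm d\log W$.

We recall a standard fact. If $O$ is open in a Euclidean space and $\Phi$ is a smooth map on $O$, there is a smooth $\gamma\ge0$, positive exactly on $O$, such that $\gamma\Phi$ extended by zero is smooth and bounded by $\varepsilon$. One takes $\gamma=\sum\epsilon_j\gamma_j$, where the $\gamma_j$ are bump functions compactly supported in $O$ whose positivity sets cover $O$, and the constants $\epsilon_j>0$ decrease fast enough.

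Subtracting two such functions, we obtain a smooth $\varphi(x,w)$ on $M\times\mathbb R^p$ with the same sign and the same zeros as the continuous function $\Psi(0,w)\chi(x)-h(x)$. Applying the fact again with $O=M\times\mathbb R^p$, define
$$k(x,w)=\gamma(x,w)\Big(-\big(\omega(g_i)\big)_{i=1}^m+\varphi(x,w)\,c(x)\Big),\qquad k(0,w)=0.$$

*Proof of (i).* Along a nonzero solution,
$$\frac{\mathrm d}{\mathrm dt}\log W=\gamma\Big(-\sum_i\omega(g_i)^2+\varphi\,\omega(Z)\Big).$$
Where $\omega(Z)\ne0$ we have $\chi=0$, so $\varphi$ has the sign of $-h$. Thus $\varphi\,\omega(Z)\le0$ by (5). Hence $W$ does not increase, and solutions exist for all later times.

If $W$ is constant on $[t_1,t_2]$, the solution lies in $\Sigma$ and $\dot x=\gamma\varphi Z$. By Lemma 3, $x$ is constant and $\Psi(0,w(t))\chi(x)=h(x)$. So $\Psi(0,w(t))$ is constant by (5), and $w$ is constant by Lemma 4.

*Proof of (ii).* Let $w$ be regular and $(T,\mu)$-persistent, and fix $0<r_1<r_2$. We claim that $W$ drops by at least a fixed positive amount on every interval of length $T$ during which $r_1\le W\le r_2$. If not, translate a sequence of intervals with drops tending to zero to $[0,T]$. By the Arzelà–Ascoli theorem, the signals and the solutions converge uniformly along a subsequence. The limit is a nonzero solution with constant $W$, driven by a signal of oscillation at least $\mu$. This contradicts (i).

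The claim gives uniform global attractivity. Uniform stability and boundedness follow from $|x(t)|\le(1+\varepsilon)|x(t_0)|$.

*Proof of (iii).* There are times $t_j$ with $\operatorname{osc}_{[t_j,t_j+j]}w\to0$ and $w(t_j)\to w_*$. Suppose a $\mathcal{KL}$ estimate holds for $k'$. The solutions starting from a fixed small state at the times $t_j$ converge, after translation, to the unique solution of $\dot x=G(x)k'(x,w_*)$ with that initial state. So this autonomous $C^1$ system is asymptotically stable.

By Brockett (1983), its right-hand side maps every neighbourhood of $0$ onto a neighbourhood of $0$. But $G(0)$ has rank $m<n$, so a vector outside its range stays outside the range of $G(x)$ for small $x$, together with its nonzero multiples. This is a contradiction.

*Proof of (iv).* Put $(a_0,b_0)=\gamma(x)(a,b)$, where $\gamma$ is positive on $M$ and makes these maps smooth at $0$. By (6) and (R), assertion (i) holds for all locally bounded measurable $w$, with "constant" understood almost everywhere. Then (ii) follows as before.

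For measurable $w$, repeat the proof of (ii) on intervals of length $T+\tau$, using weak-$*$ limits of the signals. The limit equation holds because the law is affine in $w$. The integrals $\int_t^{t+\tau}w$ converge uniformly, so the limit signal is not almost everywhere constant. This completes the proof of Theorem 1. ∎

## 3. Analysis of the finite-time case

Assume now (A1) and (A2) on all of $\mathbb R^n$. We use privileged coordinates at the origin (Bellaïche, 1996). In these coordinates there are positive integer weights $\nu_j$ such that, with $\Lambda_r\xi=(r^{\nu_j}\xi_j)_j$, the fields
$$g_i^r(\xi)=r\Lambda_r^{-1}g_i(\Lambda_r\xi)$$
extend smoothly in $(r,\xi)$ through $r=0$, and the fields $g_i^0$ satisfy (A1) everywhere. A germ of a diffeomorphism extends to a diffeomorphism of $\mathbb R^n$, so we take the coordinates to be global.

The components of $g_1(0)$ of weight greater than one vanish. The components of $g_1^0$ of weight one are constant and equal to those of $g_1(0)$. Hence $g_1^0$ has no zeros.

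Write each $x\ne0$ uniquely as $x=\Lambda_r\xi$ with $|\xi|=1$ and $r=r(x)>0$, and put $r(0)=0$. We allow an unknown perturbation $f$, measurable in $t$ and continuous in $x$:
$$\dot x=G(x)u+f(t,x),\qquad|f_j(t,x)|\le\kappa\,r(x)^{\nu_j}\ \text{ for }r(x)\le1.\tag{7}$$
This includes unmatched terms $f_j=\theta_j(t)x_j$ with bounded, unmeasured $\theta_j$.

**Theorem 2 (Finite time).** *Assume (A1) and (A2) on $\mathbb R^n$. There is a continuous law $k(x,w)$, depending only on $G$ and $p$, with $|k|\le\mathrm{const}\cdot r(x)^{1/2}$ for $r(x)\le1$, such that (7) with $u=k(x,w(t))$ has the following properties.*

*(i) For all $\kappa,L,T,\mu>0$ there are $\delta,C>0$ such that the following holds. If $w$ is continuous, and is $L$-Lipschitz with oscillation at least $\mu$ on $[t_0,t_0+T]$, then every solution with $r(x(t_0))<\delta$ satisfies*
$$r(x(t))\le C\,r(x(t_0))\ \text{ for }t\ge t_0,\qquad x(t)=0\ \text{ for }t\ge t_0+T.$$

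*(ii) If $f=0$ and $w$ is bounded, Lipschitz and persistent, then every solution reaches the origin in finite time and stays there.*

The law magnifies the disturbance as the state decreases. One small motion of $w$ then supplies excitation at infinitely many scales.

### 3.1. Proof of Theorem 2

We first give a uniform version of (R), valid in the general setting (3).

**Lemma 5.** *For a compact $K\subset M$ and $L,\mu'>0$ there is $\delta_0>0$ with the following property. Let $s\in[0,1]$, and let $z:[0,1]\to\mathbb R^p$ be $L$-Lipschitz with $|z(1)-z(0)|\ge\mu'$. If an absolutely continuous curve $q:[0,1]\to K$ satisfies*
$$\big|\dot q-2^s\big(X+\Psi(s,z)Y\big)(q)\big|\le\delta_0\quad\text{almost everywhere},$$
*then $\int_0^1D(q)\ge\delta_0$.*

*Proof.* Take counterexamples with $\delta_0\to0$. By periodicity we may assume $z(0)\in[0,1]^p$. Along a subsequence $s$ converges, and $z$ and $q$ converge uniformly. The limit solves the equation exactly and has $D(q)\equiv0$. By (R), $\Psi(s,z(\cdot))$ is constant, although $z$ is not. This contradicts Lemma 4. ∎

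We also need a counting observation. Let $w$ be $L$-Lipschitz, with $|w(t'')-w(t')|\ge\mu$ and $0<t''-t'\le T$. Cut $[t',t'']$ into finitely many intervals. Call an interval *active* if the distance between the values of $w$ at its endpoints is at least $\mu'=\mu/(2T)$ times its length. The other intervals contribute at most $\mu/2$ to the displacement. Therefore
$$\text{the active intervals have total length at least }\mu/(2L).\tag{8}$$

*Construction of the law.* For $|\xi|=1$, decompose each $v\in\mathbb R^n$ as $v=\tau_\xi(v)+\pi_\xi(v)\,(\nu_j\xi_j)_j$, with $\tau_\xi(v)$ tangent to the sphere. In the variables $(\xi,r,\ell)$, where $\ell=\log r$, the velocity $\dot x=\Lambda_rv$ becomes
$$\Pi(v)=\big(\tau_\xi(v),\ r\,\pi_\xi(v),\ \pi_\xi(v)\big).$$
Now regard $\xi,r,\ell$ as independent variables on
$$M=S^{n-1}\times(-r_0,\infty)\times\mathbb R/\mathbb Z,$$
and take the fields $\tilde g_i=\Pi(g_i^r(\xi))$ and the form $\alpha=\mathrm d\ell$. The map $\iota(x)=(\xi,r,\log r\bmod1)$ sends $r\,g_i$ to $\tilde g_i$.

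We check (3). For $r>0$, the $\tilde g_i$ project to the bracket-generating fields $r\,g_i$. The closed form $\mathrm d\ell-\mathrm dr/r$ annihilates the $\tilde g_i$ and hence their brackets, so (3) holds there. The fields are also tangent to $\{r=0\}$. On that set the local diffeomorphism $(\xi,\ell)\mapsto\Lambda_{e^\ell}\xi$ sends them to $e^\ell g_i^0$, so (3) holds again. Since (3) is an open condition and $\{r=0\}$ is compact, it holds on $M$ for small $r_0>0$.

Apply Section 2.1 with $|R|<1$. For $x\ne0$ put
$$V=\log r+R\circ\iota,\qquad N=e^{-V/2},\qquad k(x,w)=rN\Big(a(\iota x)+\Psi(\log_2N,w)\,b(\iota x)\Big).$$
The maps $a,b$ are bounded on the compact set $K=\{0\le r\le1\}$. This gives the bound on $k$, so $k$ is continuous if we put $k(0,w)=0$.

*Proof of (i).* The perturbation has the form $\Lambda_rv$ with $|v|\le\sqrt n\,\kappa$. So, while $0<r\le1$, the curve $q=\iota(x)$ satisfies
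$$\big|\dot q-N\big(X+\Psi(\log_2N,w)Y\big)\big|\le C_1,\qquad|\dot V+ND|\le C_1,\tag{9}$$
where $C_1$ depends only on $\kappa$ and the law. Hence $r(x(t))\le e^{2+C_1(t-t_1)}r(x(t_1))$ for $t\ge t_1$ on any such time interval. It follows that no solution leaves the origin. It also follows that the asserted bound holds on $[t_0,t_0+T]$ with $C=e^{2+C_1T}$, provided $\delta<1/C$.

It remains to exclude that $x\ne0$ throughout $[t_0,t_0+T]$. Suppose this happens, and put $I(t)=\int_{t_0}^tND$. By (9),
$$N(t)\ge N_0\,e^{I(t)/2},\qquad N_0=e^{-(V(t_0)+C_1T)/2}.\tag{10}$$
We can make $N_0$ as large as we wish by decreasing $\delta$.

Choose $t'<t''$ in $[t_0,t_0+T]$ with $|w(t'')-w(t')|\ge\mu$, and cut $[t',t'']$ into consecutive windows as follows. A window starting at time $\tau$ has length $2^{-j}$, where $N(\tau)=2^{j+s}$ with $j\in\mathbb Z$ and $0\le s<1$. This length lies between $1/N(\tau)$ and $2/N(\tau)$. Since $N$ is bounded on $[t',t'']$, we obtain finitely many windows and a remainder shorter than $2/N_0$.

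We claim that, for large $N_0$, the function $I$ increases on each active window by at least a constant $\delta_1>0$ independent of $N_0$. Rescale the window by $t=\tau+2^{-j}\theta$, $0\le\theta\le1$, and put
$$z(\theta)=2^jw(t),\qquad\tilde s(\theta)=\log_2N(t)-j.$$
Then $z$ is $L$-Lipschitz and $|z(1)-z(0)|\ge\mu'$. By (9) and the scaling property of $\Psi$,
$$\Big|\frac{\mathrm dq}{\mathrm d\theta}-2^{\tilde s}\big(X+\Psi(\tilde s,z)Y\big)\Big|\le\frac{2C_1}{N_0}.$$

Suppose that $I$ increases by less than $\delta_1$ on this window. Then (9) gives $|\tilde s-s|\le\delta_1+2C_1/N_0$. By periodicity, $\Psi$ is uniformly continuous on $[-1,2]\times\mathbb R^p$. So, for small $\delta_1$ and large $N_0$, Lemma 5 applies and $\tilde s\ge-1$. The increase of $I$ is then
$$\int_0^12^{\tilde s}D\,\mathrm d\theta\ge\delta_0/2.$$
Taking $\delta_1\le\delta_0/2$ gives a contradiction, which proves the claim.

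By (10), the active window preceded by $i$ other active windows has length at most $2N_0^{-1}e^{-i\delta_1/2}$. Now (8) gives
$$\frac\mu{2L}\le\frac2{N_0}\Big(1+\frac1{1-e^{-\delta_1/2}}\Big),$$
which is false for large $N_0$. This proves (i).

*Proof of (ii).* For $f=0$ we have $\dot V=-ND\le0$ at all $x\ne0$. If $V$ is constant on an interval, so is $N$, and then $w$ is constant by (R) and Lemma 4. The compactness argument for Theorem 1(ii) did not use uniqueness of solutions. It therefore shows that every solution enters $\{r<\delta\}$, where (i) applies. ∎

## 4. Analysis of the case with drift and disturbances in the plant

We return to (1), with $f$ of class $C^1$. Let $x_d$ be a solution of (1) for a measurable input $u_d$, and put $e=x-x_d$ and $F(x,u,w)=f(x,w)+G(x,w)u$. Given $\Gamma,\rho>0$, choose $\kappa\geq0$ such that
$$|F(x_d+e,u_d,w)-F(x_d,u_d,w)|\le\kappa|e|\qquad\text{for }|e|\le\rho,\ \ |x_d|,|u_d|,|w|\le\Gamma.\tag{11}$$
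The excitation may now come from the reference as well as from the disturbance.

**Theorem 3 (Tracking).** *Suppose that $G(\cdot,w)$ satisfies (A1) and (A2) on $\mathbb R^n$ for each $w$. Fix $\Gamma,\rho,T,\mu>0$, take $\kappa$ from (11), and put $C=2\exp(\kappa T)$. For every $\varepsilon>0$ there is a smooth map $v(e,x_d,w)$, vanishing near $e=0$, with the following property.*

*Assume that $|x_d|,|u_d|,|w|\le\Gamma$, that $w$ is $\Gamma$-Lipschitz, and that the pair $(x_d,w)$ is $(T,\mu)$-persistent. Then every solution of (1) with $u=u_d+v(e,x_d,w)$ and $|e(t_0)|<\rho/C$ satisfies*
$$|e(t)|\le C|e(t_0)|\ \text{ for }t_0\le t\le t_0+T,\qquad|e(t)|\le\varepsilon\ \text{ for }t\ge t_0+T.$$

No matching condition is imposed, and the linearization along the reference need not be controllable. The set of initial errors, the overshoot bound and the transient time do not depend on $\varepsilon$.

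### 4.1. Proof of Theorem 3

The signal $y=(x_d,w)$ is Lipschitz, with a constant $L$ determined by $\Gamma$ and the plant. On
$$M=(\mathbb R^n\setminus\{0\})\times\mathbb R^{n+p},\qquad q=(e,y),$$
take the Euclidean metric, the fields $(g_i(x_d+e,w),0)$ and the form $\alpha=\mathrm d\log|e|$. Condition (3) holds. Apply Section 2.1 with $|R|+|\mathrm dR|<\eta$, where the constant $\eta>0$ satisfies
$$2\eta+\eta(\kappa\rho+L)T\le\log2.$$
Put $V=\log|e|+R$, and use Lemmas 4 and 5 with $n+p$ in place of $p$.

We may assume $\varepsilon<\rho/C$. Put $\varepsilon'=\varepsilon/C^2$ and
$$K=\{\varepsilon'\le|e|\le\rho,\ |x_d|\le\Gamma,\ |w|\le\Gamma\}.$$
Let $\delta_0$ be given by Lemma 5 for $K$, $L$ and $\mu'=\mu/(2T)$. Choose a smooth $\psi$ with
$$\sup|\psi-\Psi(0,\cdot)|\cdot\max_K|Y|\le\delta_0/2.$$
Choose a smooth $\beta(e)\ge0$ that vanishes near $0$ and equals $1$ for $|e|\ge\varepsilon'$. For a large constant $N$, define
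$$v(e,y)=N\beta(e)\big(a(e,y)+\psi(Ny)\,b(e,y)\big).$$

While $0<|e|\le\rho$, relations (6) and (11) give
$$\dot V\le-N\beta D+\kappa+\eta(\kappa\rho+L).\tag{12}$$
A solution with $e=0$ keeps $e=0$, by (11) and Gronwall's inequality. By the choice of $\eta$, we obtain
$$|e(t)|\le C|e(t_1)|\ \text{ on }[t_1,t_1+T]\qquad\text{whenever }|e(t_1)|<\rho/C.\tag{13}$$

We claim that, for large $N$, such a solution has $|e|\le\varepsilon'$ at some time in $[t_1,t_1+T]$. Otherwise $q$ stays in $K$, where $\beta=1$. Choose $t'<t''$ in this interval with $|y(t'')-y(t')|\ge\mu$, and cut $[t',t'']$ into windows of length $1/N$ and a shorter remainder. By (8), at least $N\mu/(2L)-1$ of the windows are active.

On an active window put $t=\tau+\theta/N$ and $z(\theta)=Ny(t)$. Then
$$\Big|\frac{\mathrm dq}{\mathrm d\theta}-\big(X+\Psi(0,z)Y\big)\Big|\le\frac{\delta_0}2+\frac{\kappa\rho+L}N\le\delta_0$$
for large $N$. By Lemma 5 with $s=0$, each active window contributes at least $\delta_0$ to $\int ND\,\mathrm dt$. Integrating (12) gives
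$$\Big(\frac{N\mu}{2L}-1\Big)\delta_0\le\max_KV-\min_KV+\kappa T+\log2.$$
This is false for large $N$, and the claim follows.

The claim and (13) give $|e(t_1+T)|\le C\varepsilon'<\rho/C$. Applying (13) once more gives $|e|\le\varepsilon$ on $[t_1+T,t_1+2T]$. Induction over $t_1=t_0,\ t_0+T,\dots$ completes the proof. ∎

**Example.** When $Z$ can be straightened explicitly, the mechanism of Lemma 3 gives simple formulas. Consider the system with growth vector $(2,3,5)$,
$$\dot x=(u_1,\ u_2,\ x_1u_2,\ x_1^2u_2,\ x_1x_2u_2)^T,$$
which cannot be put in chained form. The field $Z=g_1+x_1g_2$ has the first integrals
$$y_1=x_2-\tfrac12x_1^2,\quad y_2=x_3-\tfrac13x_1^3,\quad y_3=x_4-\tfrac14x_1^4,\quad y_4=x_5-\tfrac13y_1x_1^3-\tfrac1{10}x_1^5.$$
For a scalar signal $w$, take
$$u_1=-x_1+|y|^2w,\qquad u_2=x_1u_1-P,$$
$$P=y_1+(y_2+y_1y_4)x_1+y_3x_1^2+\tfrac16y_4x_1^3.$$
Then $\dot y=-P\,(1,\ x_1,\ x_1^2,\ x_1y_1+\tfrac16x_1^3)^T$, and so $\frac{\mathrm d}{\mathrm dt}|y|^2=-2P^2$.

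Suppose $|y|$ is a nonzero constant on an interval. Then $y$ is constant, and $x_1$ is a root of a fixed nonzero polynomial. So $x_1$ is constant, and so is $w=x_1/|y|^2$. For bounded $w$ the variable $x_1$ stays bounded. The compactness argument for Theorem 1(ii) now gives $y\to0$, and hence $x\to0$, for every initial state and every regular persistent $w$.

**Remark.** The tolerance in Theorem 3 cannot in general be replaced by asymptotic stability uniform over the admissible signals. The following argument is in the spirit of the obstruction of Lizárraga (2004). Let $x_d=0$, $u_d=0$, $p=2$, and
$$\dot x=\big(u_1,\ u_2,\ (x_2-w_1)u_1\big)^T.$$
For each constant $w$ this system satisfies (A1) and (A2). Take any continuous law that vanishes at $x=0$; it may even depend periodically on time. Start from an arbitrarily small state with $x_3\ne0$, and let $w(t)=(x_2(t),\sin t)$ along a solution.

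While $x$ stays in a fixed small ball, this signal satisfies the assumptions of Theorem 3 with $\Gamma=2$, $T=2\pi$ and $\mu=2$. If $x$ reaches the boundary of the ball, keep $w_1$ constant from then on. Until that happens, $\dot x_3=0$. So the solution either leaves the ball or does not converge to the origin.

## 5. Conclusions

For driftless systems satisfying (A1) and (A2), the time variation needed to overcome Brockett's obstruction does not have to be designed. One smooth law extracts it from every regular persistent signal, of any dimension. When $\operatorname{rank}G(0)=m<n$, no continuous law of class $C^1$ in the state achieves uniform asymptotic stability for any other regular signal. Rescaling the same construction gives finite-time stabilization for Lipschitz signals, and tracking with a prescribed tolerance when the disturbance also acts on the plant.

These are existence results. The function $\Psi$ used for vector signals is not explicit, and Theorem 1 provides no rate of convergence. We leave open whether the stabilization statements hold without (A2), and how they extend to systems whose controllability requires brackets with the drift.
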